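# How Much Data Must Be Held Out? A Sharp Model-Free Law for Screening with FDR Control under a Known Feature Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prognostic genes are often sought in two stages: $n_1$ patients are used to screen $p$ features down to $d$, and $n_2$ further patients to select among these with false discovery rate (FDR) control. Urmi, Ke and Bandyopadhyay asked how the split and $d$ should be chosen. We give a first-order answer for arbitrary screening algorithms, with no model for survival or censoring. We assume a known feature distribution. For power we also assume a bounded likelihood ratio, which is automatic for discrete features whose conditional probabilities are bounded below.

Our main theorem converts any full-sample conditional randomization test with p-value $\pi$ into a test that is valid given the first $n_1$ rows and has significance about $\pi^{n_2/(n_1+n_2)}$. Now suppose the features are i.i.d., $s$ of them are active, and $s\ll d\le p^{1-c}$. Then any ratio $n_2/n_1$ that exceeds $\log(d/s)/\log(p/d)$ by a fixed factor keeps all but $o(s)$ of the active features found by any label-symmetric screen, with finite-sample FDR control. The constant is optimal when $\log s=o(\log p)$. Without data recycling, $n_2\approx n_1$ can be necessary. When $\log d=o(\log p)$, sure screening yields exact recovery with only $1+o(1)$ times as many observations. In a Cox model with weak effects, we determine the sample size required as a function of the split and of $d$.

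**Keywords** data recycling; e-values; FDR control; feature screening; right-censoring; sample splitting

## 1 Introduction

Genomic survival studies record thousands of features on a few hundred patients. Since the work of Fan and Lv [6], their analysis has usually begun with a screening step that discards most features. The retained list still contains much noise, so a second step with an error guarantee follows. Splitting the patients between the steps protects that guarantee from selection bias [5, 21]. Barber and Candès [2] used knockoffs in the second step and showed that the screening rows can be *recycled*: they may enter the test statistics, provided that they are treated as fixed. Liu et al. [13] gave a model-free two-stage procedure. Urmi, Ke and Bandyopadhyay [18] developed α-KIDS for right-censored outcomes.

Every such method must divide a small sample. The authors of [18] suggest giving most of it to the second step, and leave open which split and model size produce the most discoveries. The power results in [13, 18] concern particular utilities and involve unspecified constants. Explicit calculations are available for normal statistics [5, 16] and linear models [9]. Recent proposals tune the split by simulation [22] or by optimal stopping [1]. We know of no result that covers an arbitrary screening algorithm.

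The obstacle is that evidence need not be additive. A log-likelihood ratio is a sum over patients, so a tenth of the patients supply about a tenth of it. A kernel statistic, a random forest or an iterative screen has no such decomposition. It may detect a dependence without revealing its form, and may see nothing in a smaller sample.

In this paper, we show that the additive rule can be enforced for every statistic, under a known feature distribution and a bounded likelihood ratio. First, we prove a finite-sample inequality by which a random held-out set recovers its proportional share of the log-evidence of any test. The error does not depend on the sample size or on the statistic. Second, we obtain a selection step with FDR control and a power guarantee under arbitrary dependence between features. Third, for i.i.d. features we derive the law

$$n_1:n_2=\log(p/d):\log(d/s),\tag{1}$$

where $s$ is the number of active features. It is sharp in the worst case when $\log s=o(\log p)$, and it fails without recycling. If $\log d=o(\log p)$, it assigns almost all patients to screening.

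Several ingredients are borrowed. We pass from a test to its Doob martingale, as in [12]. We then average its one-step bets, which is an online-to-batch conversion [4]. Shrinking predictions to obtain high-probability bounds is an idea used in [11]. Held-out randomization tests and model-X e-values appear in [17, 8]. For a true likelihood ratio, an averaged form of our inequality follows from Han's inequality [10], and entropy sampling [15] is a related principle. Trade-offs between training and testing sample sizes for specific nonparametric classes are given in [7].

Section 2 develops the method and its guarantees, and Section 3 gives the lower bounds. Section 4 treats the Cox model, and Section 5 discusses limitations. The proofs are collected in the Supplementary Materials.

## 2 Statistical Methods

### 2.1 Assumptions and Two-Stage Procedures

We observe $n$ i.i.d. copies, or rows, of $(\mathbf X,Y,\delta)$. Here $Y=\min(T,C)$ and $\delta=I\{T\le C\}$, for a survival time $T$ and a censoring time $C$. Each feature $X_j$ takes values in a standard Borel space, so it may be a block of genes.

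Call $j$ *null* if $X_j\perp\!\!\!\perp(Y,\delta)\mid\mathbf X_{-j}$. Let $\mathcal A$ be the set of non-null, or active, features, and assume $1\le s=|\mathcal A|<p$. If $T\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal A_T}$ and $C\perp\!\!\!\perp\mathbf X\mid(\mathbf X_{\mathcal A_T},T)$, then $\mathcal A\subseteq\mathcal A_T$ [18, Proposition 1]. Our FDR bounds then also hold relative to $\mathcal A_T$. The *power* of a selected set $\widehat{\mathcal A}$ is $E|\widehat{\mathcal A}\cap\mathcal A|/s$.

Write $O_j=(\mathbf X_{-j},Y,\delta)$. We use two conditions.

**(C1)** The law $Q^j$ of $X_j$ given $\mathbf X_{-j}$ is known.

**(C2)** For a given $B\ge2$, the law of $X_j$ given $O_j$ has a density $\rho_j\le B$ with respect to $Q^j$.

Condition (C1) is the model-X assumption [3]. Condition (C2) is used only for power. It holds for every outcome and every censoring mechanism when the features are discrete with nonzero conditional probabilities at least $1/B$. Remark 1 relaxes it.

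A *two-stage procedure* puts the rows in uniformly random order. A screen sees the first $n_1$ rows and returns a set $\widehat S$ with $|\widehat S|\le d$. A selection step then uses the $n_2=n-n_1$ held-out rows, and possibly the recycled first $n_1$ rows, to choose $\widehat{\mathcal A}\subseteq\widehat S$. A rule is *symmetric* if relabelling the features relabels its output, in distribution.

### 2.2 Evidence Measures

Consider a vector $x=(x_1,\dots,x_n)$ with null law $Q=Q_1\otimes\cdots\otimes Q_n$. An *e-value* is a function $\Phi\ge0$ with $E_Q\Phi\le1$. Its reciprocal is a valid p-value.

For a set $S$ of rows, let $M(S)$ be the integral of $\Phi$ over the coordinates outside $S$ under $Q$. Let $a_1,\dots,a_n$ be the random order. Put $S_i=\{a_1,\dots,a_i\}$, let $H$ be the complement of $S_{n_1}$, and write $\eta=n_2/n$.

Fix $\gamma\in(0,1/2)$ and set $L=B^3$ and $\lambda=\gamma/(12\log B)$. For $0\le i<n_1$ and $a\notin S_i$, define the following functions of $x_a$:

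$$r_{ia}=\frac{M(S_i\cup\{a\})}{M(S_i)},\qquad 
\tilde r_{ia}=\gamma+(1-\gamma)\left\{r_{ia}\wedge L+E_{Q_a}(r_{ia}-L)_+\right\}.$$

A ratio whose denominator is $0$ or $\infty$ is set to $1$. Both functions have $Q_a$-mean one. The held-out evidence is

$$V=(1-\eta)V^{(1)}+\eta\{(1-\gamma)V^{(2)}+\gamma\},\tag{2}$$

where

$$V^{(1)}=\prod_{a\in H}\Big(\frac1{n_1}\sum_{i=0}^{n_1-1}\tilde r_{ia}\Big),\qquad V^{(2)}=\frac{\Phi}{M(S_{n_1})}.$$

The term $V^{(2)}$ records what the held-out rows add to $\Phi$. It is useless when the first $n_1$ rows already decide the test. In that case the earlier bets were profitable, and $V^{(1)}$ replays their average on the held-out rows.

**Theorem 1 (Proportional Evidence).** *Let $\Phi$ be any e-value.*

*(a) For every order and every value of the first $n_1$ entries, $V$ has mean one when the held-out entries are drawn from $Q$.*

*(b) Suppose the entries are independent with laws $P_a\le BQ_a$, and independent of the order. Then*

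$$E\left[\left(\Phi^{(1-\gamma)\eta}\big/V\right)^{\lambda}\right]\le1.$$

*Hence, with probability at least $1-\beta$,*

$$\log V\ge(1-\gamma)\frac{n_2}{n}\log\Phi-\frac{12\log B}{\gamma}\log\frac1\beta.\tag{3}$$

If each $Q_a$ is discrete with atoms of mass at least $1/B$, the $P_a$ may be point masses. Inequality (3) then holds for *every data set*, with only the split being random.

The factor $n_2/n$ cannot be increased for any $P\neq Q$. Indeed, take $\Phi=dP/dQ$. Every $V$ satisfying (a) has $E_P[V/\prod_{a\in H}(dP_a/dQ_a)]\le1$. Jensen's inequality gives $E_P\log V\le\eta E_P\log\Phi$.

Some dependence on $B$ is also unavoidable. A single row can carry $\Phi=B$ while all others are null, and that row is held out only with probability $\eta$.

### 2.3 The Selection Procedure

For each $j\in\widehat S$, condition on the $n$ values of $O_j$. Apply (2) to column $j$, with the null law supplied by (C1) and an e-value $\Phi_j$ specified before the split. Call the result $V_j$.

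We select by the e-BH rule [20]. Let $\hat k$ be the largest $k\ge1$ such that at least $k$ retained features have $V_j\ge d/(\alpha k)$, and put

$$\widehat{\mathcal A}=\{j\in\widehat S:V_j\ge d/(\alpha\hat k)\}.\tag{4}$$

The set is empty if there is no such $k$.

Let $\pi_j$ be any full-sample conditional randomization p-value [3]. That is, $\pi_j$ is superuniform when column $j$ is drawn from $Q^j$ and everything else is fixed. Then $\gamma\pi_j^{\gamma-1}$ is an e-value [19].

**Theorem 2 (FDR Control and Power).** *Under (C1), rule (4) has $\mathrm{FDR}\le\alpha$ for every screen, even conditionally on the first $n_1$ rows.*

*Suppose also that (C2) holds and $\Phi_j=\gamma\pi_j^{\gamma-1}$. For $\beta\in(0,1)$ and an integer $k\ge1$, let*

$$G=\left\{j\in\mathcal A\cap\widehat S:\ \pi_j^{(1-2\gamma)n_2/n}\le\gamma\beta^{1/\lambda}\,\frac{\alpha k}{d}\right\}.$$

*Then $E|G\setminus\widehat{\mathcal A}|\le\beta s+k-1$.*

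The features may be arbitrarily dependent, and FDR control does not require sure screening. In effect, the second step tests $d$ hypotheses with p-values about $\pi_j^{n_2/n}$.

### 2.4 A Knockoff Version

Suppose the features are independent and $V_j$ involves only column $j$ and the outcomes. Form a recycled knockoff column by keeping the first $n_1$ entries and replacing the rest with independent copies. Let $\widetilde V_j$ be the value of $V_j$ on that column, and put

$$W_j=(V_j\vee\widetilde V_j)\operatorname{sign}(V_j-\widetilde V_j),\qquad j\in\widehat S.$$

The knockoff+ filter selects $\{j:W_j\ge t\}$ at the smallest nonzero $t\in\{|W_j|\}$ for which $1+\#\{W_j\le-t\}\le\alpha\,\#\{W_j\ge t\}$.

**Proposition 1.** *This filter has $\mathrm{FDR}\le\alpha$. Let $\beta\in(0,1)$ and $k\ge2/\alpha$. Among the active retained features with $V_j\ge2d/(\alpha\beta k)$, the expected number not selected is at most $\beta s+2k$.*

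### 2.5 The Optimal Split

We now build $\Phi_j$ from the screen itself, so that no test statistic has to be supplied.

Let $F_j$ be an event that contains $\{j\in\widehat S\}$ and is determined by the first $n_1$ rows and the screen's own randomness. By default, $F_j=\{j\in\widehat S\}$. For a threshold rule capped at $d$ features, we may take the event that $j$ passes the threshold.

The screen has *level* $\varepsilon\le1$ if, for every $j\in\mathcal A$, the event $F_j$ has probability at most $\varepsilon$ when column $j$ is redrawn from $Q^j$. For example, a screen that keeps only features with conditional randomization p-value at most $d/p$ has level $d/p$, under any dependence.

**Proposition 2.** *If the features are i.i.d., every symmetric rule returning at most $d\le p-s$ features has level $d/(p-s)$.*

Assume $\gamma n_1\ge1$. The selection step is as follows.

1. Cut the held-out rows into $J=\lceil n_2/\lfloor\gamma n_1\rfloor\rceil$ batches of at most $\gamma n_1$ rows.
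2. Pool a batch with the first $n_1$ rows. Let $U_j$ be the probability of $F_j$ when the screen is run on $n_1$ rows drawn in random order from the pool. This is a subsampling frequency, as in stability selection [14].
3. Apply (2) to the pool, with $\Phi_j=U_j/E_QU_j$ and that batch held out.
4. Let $V_j$ be the product of the results over the batches, and select by (4).

**Theorem 3 (Confirming an Arbitrary Screen).** *Under (C1), this procedure has $\mathrm{FDR}\le\alpha$. Suppose also that (C2) holds and the screen has level $\varepsilon$. If $\beta\in(0,1)$ and an integer $k\ge1$ satisfy*

$$(1-2\gamma)\frac{n_2}{n_1}\log\frac1\varepsilon\ \ge\ \log\frac d{\alpha k}+\frac{15J\log B}{\gamma}\log\frac{3J}\beta,\tag{5}$$

*then $E|(\mathcal A\cap\widehat S)\setminus\widehat{\mathcal A}|\le\beta s+k-1$.*

There is no condition on signal strength, and the screen need not have the sure screening property.

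In the asymptotic statements below, $p\to\infty$ and $c,\xi\in(0,1)$ are fixed.

**Corollary 1 (Splitting Law).** *Assume (C1), (C2), i.i.d. features, a symmetric screen, $n_1\to\infty$ and $s\le d\le p^{1-c}$.*

*(a) Fix $\alpha$. Suppose $d/s\to\infty$, $\log B=o(\log(d/s))$ and*

$$\frac{n_2}{n_1}\ge(1+\xi)\frac{\log(d/s)}{\log(p/d)}.$$

*Then, with a suitable fixed $\gamma$ and surplus held-out rows discarded, the procedure has $\mathrm{FDR}\le\alpha$ and $E|(\mathcal A\cap\widehat S)\setminus\widehat{\mathcal A}|=o(s)$.*

*(b) Suppose $d\ge2$ and $\log B\,\log d=o(\log p)$. Then some choice of $\alpha\to0$ and $n_2=o(n_1)$ gives $P(\widehat{\mathcal A}=\mathcal A\cap\widehat S)\to1$.*

Under the conditions of (b), sure screening and exact recovery therefore have the same sample complexity to first order. Moreover, any symmetric one-stage method returning at most $d$ features can serve as the screen. A two-stage procedure then matches its power with $1+o(1)$ times as many rows.

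**Remark 1.** If $\rho_j$ is unbounded, the power bounds in Theorems 2 and 3 hold with $\beta s$ replaced by $\beta s+n\sum_{j\in\mathcal A}P(\rho_j>B-1)$. If $\max_jE\rho_j$ is bounded, we may take $B=n^3$. Corollary 1(b) then applies whenever $d\le n$ and $\log^2n=o(\log p)$.

**Remark 2.** To test the marginal hypotheses $X_j\perp\!\!\!\perp(Y,\delta)$, take $O_j=(Y,\delta)$ and let $Q^j$ be the marginal law. Require $\Phi_j$ and $F_j$ to involve only column $j$ and the outcomes. Theorems 2 and 3 then hold with the same proofs, and the dependence between features may be unknown.

## 3 Lower Bounds

Both examples below have i.i.d. Bernoulli$(1/2)$ features and no censoring, so $B=2$. The active features are distinct unknown indices $j_1,\dots,j_s$. Each screen is symmetric, and returns the empty set if more than $d$ features pass.

**Example 1.** Let $T=1+\sum_{l=1}^s2^{-l}X_{j_l}$ and $n_1=\lceil\log_2(ps/d)+\sqrt{\log(d/s)}\rceil$. A feature passes if its column equals one of the $s$ columns of binary digits of $T-1$.

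**Example 2.** Let $m\ge s$ with $m/\log p\to\infty$. Let $Z\in\mathbb F_2^m$ consist of $X_{j_1},\dots,X_{j_s}$ and $m-s$ independent fair bits. The $m$ binary digits of $T-1$ are $\Gamma Z$, for an unknown invertible matrix $\Gamma$ over $\mathbb F_2$. Take $n_1=m+\lceil\log_2(4p/d)\rceil$. A feature passes if its column lies in the $\mathbb F_2$-span of the digit columns.

**Theorem 4 (Sharpness and the Need for Recycling).** *Fix $\alpha$, and let $d/s\to\infty$ and $d\le p^{1-c}$. In both examples $P(\mathcal A\subseteq\widehat S)\to1$. A procedure with $\mathrm{FDR}\le\alpha$ throughout the family has worst-case power at most $\alpha+o(1)$ in each of the following cases.*

*(a) In Example 1, $\log s=o(\log p)$ and $n_2/n_1\le(1-\xi)\log(d/s)/\log(p/d)$. The procedure may use all $n$ rows in any way.*

*(b) In Example 2, $n_2\le(1-\xi)n_1$, and the selection step sees only $\widehat S$ and the held-out rows.*

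Thus, when $\log d=o(\log p)$, recycling reduces the worst-case held-out share from at least about one half to $o(1)$.

## 4 Application: The Cox Model

We next fix the total sample size and ask how to divide it. Let the features be i.i.d. uniform on $\{-1,1\}$. Let $T$ have cumulative hazard

$$\Lambda_0(t)\exp\Big(b\sum_{j\in\mathcal A}X_j\Big),\qquad b>0.$$

The censoring time is independent of $(\mathbf X,T)$, with $C\le\tau$ and $P(C=\tau)>0$. Its law and the continuous function $\Lambda_0$ are fixed, and $0<\Lambda_0(\tau)<\infty$. Let $q$ be the event probability at $b=0$, and put $I_0=qb^2/2$. For $f=n_1/n$, define

$$n^*(f,d)=\frac1{I_0}\max\left\{\log\frac ps,\ \frac1f\log\frac pd\right\}.$$

**Theorem 5 (Sample Size of a Design).** *Fix $\alpha$. Suppose $sb^2\to0$, $d/s\to\infty$, $d\le p^{1-c}$ and $(1-f)\log(p/s)\to\infty$.*

*(a) If $n\ge(1+\xi)n^*(f,d)$, a log-rank screen followed by the procedure of Section 2.5, tuned using $s$ and $I_0$, has $\mathrm{FDR}\le\alpha$ and power tending to one. If $s\to\infty$, the same holds with the knockoff filter of Section 2.4 in place of (4).*

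*(b) If $n\le(1-\xi)n^*(f,d)$, every two-stage procedure with symmetric steps, this split, this model size and $\mathrm{FDR}\le\alpha$ has power at most $\alpha+o(1)$.*

Among these designs, $(f,d)$ is therefore first-order optimal exactly when

$$f\ge\frac{\log(p/d)}{\log(p/s)}-o(1).$$

Every model size in the stated range is optimal when paired with a suitable split. If $\log d=o(\log p)$, optimality forces $f\to1$, and a $1{:}3$ split needs four times the optimal sample.

For illustration, Example 2 of [18] has $(p,d,s)=(5000,100,10)$. The boundary is $f=0.63$, whereas $f=0.25$ was used. For the head and neck cancer data, $(p,d)=(15887,100)$. Taking $s=10$ gives $0.69$, whereas the training analysis used $0.48$. These figures are only indicative, because the formula is asymptotic and those features are correlated.

## 5 Discussion

Under (C1) and (C2), the held-out sample need only supply the evidence that screening has not already supplied. A screen of level $d/p$ extracts $\log(p/d)$ units of log-evidence from $n_1$ rows. Theorem 1 lets further rows continue at that rate, and FDR control needs about $\log(d/s)$ more units. This explains (1).

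The construction is general, but it is not cheap. For discrete features with conditional probabilities at least $1/B$, polynomially many calls to the screen suffice. Replace $U_j$ by $U_j+\varepsilon$. Each of its conditional means can then be estimated to relative error $1/n$ with $O(n^2\varepsilon^{-1}\log(nB/\beta))$ calls. Write $V^{(2)}$ as a product of one-step ratios, and normalize every estimated ratio to have null mean one. This preserves FDR control and costs $O(1)$ per batch in the bound on $\log V_j$. We have not studied numerical performance.

Three limitations remain. The optimality statements are first-order and concern i.i.d. features. Under dependence, a marginal screen need not have a small level, and Theorem 2 is then the relevant guarantee. Finally, our power results concern the statistic (2), and not the particular kernel contrasts of α-KIDS, although its kernel screen can serve as the first step.

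# Supplementary Materials

## 6 Theorems and Proofs

### 6.1 Lemmas and Proofs

Put $\lambda'=(1-\gamma)\lambda$. Note that $\lambda=\gamma/(4\log L)\le\min(1/4,\gamma/2)$.

**Lemma 1.** *Let $P\le BQ$ be probability measures, and let $r\ge0$ satisfy $E_Qr=1$. Define $\tilde r$ as in Section 2.2. Then $E_Pr^{\lambda'}+E_P\tilde r^{-\lambda}\le2$.*

*Proof.* For $u\in[0,L]$, put $v=\gamma+(1-\gamma)u$ and $g(u)=u^{\lambda'}+v^{-\lambda}$. Then

$$g'(u)=\lambda'\left(u^{\lambda'-1}-v^{-\lambda-1}\right).$$

This has the sign of $v-u^\kappa$, where $\kappa=(1-\lambda')/(1+\lambda)\ge1-2\lambda\ge1-\gamma$.

For $u\le1$, the AM–GM inequality gives $v\ge u^{1-\gamma}\ge u^\kappa$. On $[1,L]$, the function $u^\kappa-v$ is concave and vanishes at $1$. It is nonnegative at $L$, because

$$L^\kappa\ge L(1-2\lambda\log L)=L(1-\gamma/2)\ge\gamma+(1-\gamma)L.$$

So $g$ increases on $[0,1]$ and decreases on $[1,L]$. Hence $g\le g(1)=2$.

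Now take $u=r\wedge L$ and $h=E_Q(r-L)_+$, so that $\tilde r=v+(1-\gamma)h$. Concavity gives $r^{\lambda'}\le u^{\lambda'}+\lambda'L^{\lambda'-1}(r-L)_+$. Therefore

$$E_Pr^{\lambda'}\le E_Pu^{\lambda'}+\lambda'L^{-3/4}Bh=E_Pu^{\lambda'}+\lambda'hB^{-5/4}.$$

Convexity gives $v^{-\lambda}\ge\tilde r^{-\lambda}+\lambda'h\,\tilde r^{-\lambda-1}$. Since $E_P\tilde r\le B$, Jensen's inequality yields

$$E_P\tilde r^{-\lambda}\le E_Pv^{-\lambda}-\lambda'hB^{-5/4}.$$

Adding the last two displays bounds the sum by $E_Pg(u)\le2$. ∎

**Lemma 2.** *If $\mathrm{FDR}\le\alpha$ and $K>1$, the power is at most*

$$\frac{\alpha K}{K-1}+\frac1sE\left[|\widehat{\mathcal A}\cap\mathcal A|\,I\{|\widehat{\mathcal A}|\le Ks\}\right].$$

*Proof.* When $|\widehat{\mathcal A}|>Ks$, the false discovery proportion exceeds $1-1/K$. By Markov's inequality, this event has probability at most $\alpha K/(K-1)$. ∎

### 6.2 Proof of Theorem 1

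Fix the order and the first $n_1$ entries. The factors of $V^{(1)}$ involve distinct held-out entries and have $Q$-mean one. By Tonelli's theorem, $V^{(2)}$ also has mean one. This proves (a).

For (b), note that $P\ll Q$. Almost surely, therefore, all $M(S)$ are finite, and $M(S)=0$ implies $M(S')=0$ for every $S'\supseteq S$.

Let $\mathcal F_i$ be generated by $a_1,\dots,a_i$ and the corresponding entries. Define the positive $\mathcal F_i$-measurable variable

$$m_i=\frac1{n-i}\sum_{a\notin S_i}E_{P_a}\tilde r_{ia}^{-\lambda}.$$

All products and sums over $i$ below run from $0$ to $n_1-1$.

*The screening rows.* Given $\mathcal F_i$, the index $a_{i+1}$ is uniform outside $S_i$. Lemma 1 gives

$$E\left[r_{i,a_{i+1}}^{\lambda'}\mid\mathcal F_i\right]\le2-m_i\le1/m_i.$$

Also $M(S_{n_1})=M(\emptyset)\prod_ir_{i,a_{i+1}}$, with $M(\emptyset)\le1$. Iterated conditioning shows that

$$Z_1=M(S_{n_1})^{\lambda'}\prod_im_i\quad\text{satisfies}\quad EZ_1\le1.$$

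*The held-out rows.* Given $\mathcal F_i$, the set $H$ is a uniform $n_2$-subset of the complement of $S_i$. It is independent of the unrevealed entries, which are themselves independent. Maclaurin's inequality says that the average product of nonnegative numbers over all $n_2$-subsets is at most their mean to the power $n_2$. Hence

$$N_i=m_i^{-n_2}\prod_{a\in H}\tilde r_{ia}^{-\lambda}\quad\text{satisfies}\quad EN_i\le1.$$

By AM–GM, $V^{(1)}\ge\prod_i\prod_{a\in H}\tilde r_{ia}^{1/n_1}$. A second application gives

$$Z_2=(V^{(1)})^{-\lambda}\prod_im_i^{-n_2/n_1}\le\prod_iN_i^{1/n_1}\le\frac1{n_1}\sum_iN_i.$$

Thus $EZ_2\le1$.

*Combination.* Weighted AM–GM in (2) gives $V\ge(V^{(1)})^{1-\eta}(V^{(2)})^{(1-\gamma)\eta}$. On $\{\Phi>0\}$ we have $\Phi=M(S_{n_1})V^{(2)}$, so

$$\left(\Phi^{(1-\gamma)\eta}/V\right)^\lambda\le M(S_{n_1})^{\lambda'\eta}(V^{(1)})^{-\lambda(1-\eta)}=Z_1^\eta Z_2^{1-\eta}.$$

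The factors $m_i$ cancel because $(1-\eta)n_2/n_1=\eta$. On $\{\Phi=0\}$ the left side is zero. By Hölder's inequality its expectation is at most one, and Markov's inequality gives (3). ∎

### 6.3 Proof of Theorem 2

Whenever (4) is nonempty, it has at least $\hat k$ members. Hence the false discovery proportion is at most

$$\frac\alpha d\sum_{j\in\widehat S\setminus\mathcal A}V_j.$$

Fix a null $j$. Condition on the order, the first $n_1$ rows, the screen's randomness and all values of $O_j$. This fixes $\widehat S$, and the held-out entries of column $j$ have their null law. By Theorem 1(a), $V_j$ has conditional mean one. Since $|\widehat S|\le d$, the FDR claim follows.

For $j\in\mathcal A$, the entries of column $j$ are independent given the values of $O_j$, and they satisfy (C2). By (3), with probability at least $1-\beta$,

$$V_j\ge\beta^{1/\lambda}\left(\gamma\pi_j^{\gamma-1}\right)^{(1-\gamma)\eta}\ge\gamma\beta^{1/\lambda}\pi_j^{-(1-2\gamma)\eta}.$$

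The expected number of active features for which this fails is at most $\beta s$. Every other member of $G$ has $V_j\ge d/(\alpha k)$. If there are at least $k$ such members, then $\hat k\ge k$ and all are selected. Otherwise at most $k-1$ of them are lost. ∎

### 6.4 Proofs of Propositions 1 and 2

When the features are independent, a null $X_j$ is independent of $O_j$. The null columns are therefore mutually independent, and jointly independent of the remaining data.

*Proposition 1.* Condition on the order, the first $n_1$ rows, $\widehat S$, the outcomes, and the active columns with their knockoffs. The null pairs $(V_j,\widetilde V_j)$ are then independent, and each is exchangeable. Given the magnitudes and the non-null statistics, the nonzero null $W_j$ thus have independent fair signs. Under this property, knockoff+ has $\mathrm{FDR}\le\alpha$ [3, Theorem 3.4].

Let $t=2d/(\alpha\beta k)$ and $N=\#\{j\in\widehat S:\widetilde V_j\ge t\}$. Every $\widetilde V_j$ has conditional mean one. So $EN\le d/t$ and $P(N>\alpha k/2)\le\beta$. This event contributes at most $\beta s$ to the expected loss.

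Suppose $N\le\alpha k/2$. If fewer than $2k$ retained features have $V_j\ge t$, fewer than $2k$ are lost. Otherwise at least $k$ have $W_j\ge t$, while

$$1+\#\{W_j\le-t\}\le1+N\le\alpha k.$$

The filter then selects every feature with $W_j\ge t$, and at most $N$ are lost. ∎

*Proposition 2.* After column $j$ is redrawn, it is exchangeable with the $p-s$ null columns. A symmetric rule retains each of these columns with the same probability. These probabilities sum to at most $d$. ∎

### 6.5 Proofs of Theorem 3, Corollary 1 and Remark 1

*Theorem 3.* Under the conditioning of Section 6.3, the batch factors of a null $V_j$ are independent and have mean one. The FDR proof is therefore unchanged. For the same reason, Proposition 1 applies to these products.

Fix $j\in\mathcal A$ and a batch of $g$ rows, and put $\beta'=\beta/(3J)$. The order induced on the pool is uniform, and $U_j$ is the conditional probability of $F_j$ given the pooled data. Hence

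$$P(F_j,\ U_j<\beta')=E[U_jI\{U_j<\beta'\}]\le\beta'.$$

The level assumption gives $E(E_QU_j)\le\varepsilon$. Thus $P(E_QU_j>\varepsilon/\beta')\le\beta'$.

Apply (3) to the pool with failure probability $\beta'$. Outside an event of probability $3\beta'$, the event $F_j$ implies $\Phi_j\ge\beta'^2/\varepsilon$, and the logarithm of the batch factor is at least

$$(1-\gamma)\frac g{n_1+g}\log\frac{\beta'^2}\varepsilon-\frac1\lambda\log\frac1{\beta'}
\ \ge\ (1-2\gamma)\frac g{n_1}\log\frac1\varepsilon-\Big(2+\frac1\lambda\Big)\log\frac1{\beta'}.$$

Here we used $g\le\gamma n_1$. Also $2+1/\lambda\le15\gamma^{-1}\log B$. Summing over batches shows that, outside an event of probability $\beta$, $j\in\widehat S$ implies

$$\log V_j\ge(1-2\gamma)\frac{n_2}{n_1}\log\frac1\varepsilon-\frac{15J\log B}\gamma\log\frac{3J}\beta.\tag{6}$$

By (5), such a feature has $V_j\ge d/(\alpha k)$. The counting argument of Section 6.3 completes the proof. ∎

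*Corollary 1.* By Proposition 2, we may take $\varepsilon=d/(p-s)$, so that $\log(1/\varepsilon)\sim\log(p/d)$.

For (a), reduce $n_2$ to the smallest integer satisfying the hypothesis. Then $n_2=O(n_1)$. Choose $\gamma$ with $(1-2\gamma)(1+\xi)>1$. The number $J$ is bounded. For fixed $\beta$ and $k=\lceil\beta s\rceil$, the right side of (5) is at most $(1+o(1))\log(d/s)$. So (5) eventually holds, and the expected loss is at most $2\beta s$. The procedure does not depend on $\beta$, which may be arbitrarily small.

For (b), let $t\to\infty$ so slowly that $\log B\log(dt)=o(\log p)$. Take $\gamma=1/4$, $k=1$ and $\alpha=\beta=1/(dt)$. Then (5) holds for some $n_2=o(n_1)$, with $J=1$. The probability of losing a retained active feature is at most $\beta s\le1/t$. The probability of any false discovery is at most $d\cdot\mathrm{FDR}\le1/t$. ∎

*Remark 1.* Fix $j$ and keep the law of $O_j$. Replace $\rho_j$ by

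$$\rho_j\wedge(B-1)+\int(\rho_j-B+1)_+\,dQ^j.$$

This density is at most $B$. The sample law changes by at most $nP(\rho_j>B-1)$ in total variation, and the law after redrawing column $j$ does not change. The single-feature bounds above therefore hold under the modified law, and transfer with this additional failure probability. The last assertion of the remark follows from Markov's inequality. ∎

### 6.6 Proof of Theorem 4

Give $(j_1,\dots,j_s)$, and $\Gamma$ in Example 2, independent uniform priors. By Lemma 2, it suffices to show that any data-dependent set of at most $Ks$ features contains $o(s)$ active features on average, for each fixed $K$.

*Example 1.* All active features pass. The expected number of passing nulls is at most $ps2^{-n_1}=o(d)$. Since $s=o(d)$, the screen is sure.

Under the hypotheses of (a), $n_1\sim\log_2(p/d)$, and so

$$n\le\log_2p-(\xi-o(1))\log_2(d/s).$$

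Thus $\omega=p2^{-n}\to\infty$, while $s2^{-n}\le d/p\to0$. With probability tending to one, a given active column has at least $\omega/2$ null duplicates and no active duplicate.

The posterior is uniform on the tuples consistent with the data. The posterior probability that a feature is active therefore equals the fraction of active features among the columns identical to its own. This fraction is determined by the data.

It follows that the features with posterior probability above $2/\omega$ include $o(s)$ active ones on average. Any $Ks$ other features include at most $2Ks/\omega=o(s)$ active ones on average.

*Example 2.* The digit columns span the same space as the columns of the $n_1\times m$ matrix of $Z$ values. So all active features pass, and $\widehat S$ does not depend on $\Gamma$.

That matrix has rank $m$ with probability at least $1-2^{m-n_1}\to1$. In that case the nulls pass independently with probability $2^{m-n_1}\in(d/(8p),\,d/(4p)]$. Hence, with probability tending to one, $\mathcal A\subseteq\widehat S$ and $|\widehat S|\ge d/10$.

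Under the hypothesis of (b), $m-n_2\to\infty$. The held-out vectors $Z_i$ are linearly independent with probability at least $1-2^{n_2-m}\to1$. On this event, conditionally on everything except $\Gamma$, their images under $\Gamma$ are uniform over linearly independent tuples. The held-out features are also independent of $(\mathcal A,\widehat S)$. Up to $o(1)$ in total variation, the held-out rows are therefore independent of $(\mathcal A,\widehat S)$.

By symmetry, given a nonempty $\widehat S$, the set $\mathcal A$ is a uniform $s$-subset of it. Any $Ks$ selected features thus include at most $10Ks^2/d+o(s)=o(s)$ active ones on average. ∎

### 6.7 Proof of Theorem 5

Fix $j\in\mathcal A$. Write $\Sigma_j=\sum_{l\in\mathcal A\setminus\{j\}}X_l$ and $R=\delta-\Lambda_0(Y)$. The Cox likelihood gives

$$\mu=E(X_j\mid O_j)=\tanh\{b\delta-\Lambda_0(Y)e^{b\Sigma_j}\sinh b\}.$$

Now $b\Sigma_j\to0$ in probability, and $Ee^{4b\Sigma_j}\le e^{8sb^2}$. Therefore $E(\mu/b-R)^2\to0$ and $E\mu^4=O(b^4)$.

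The law of $(Y,\delta)$ converges in total variation to its law at $b=0$. Under that law, the bounded martingale residual $R$ has second moment $q$. Thus $ER^2\to q$ and $E\mu^2\sim2I_0$.

*Part (b).* On $m$ rows, the log-likelihood ratio of the true law against the law with column $j$ redrawn is $\ell=\sum_{i\le m}\log(1+\mu_iX_{ij})$. Given $O_j$, each term has mean $\mu^2/2+O(\mu^4)$ and second moment $O(\mu^2)$. So $E\ell\sim mI_0$ and $\operatorname{Var}\ell=O(mI_0)$.

Let $D$ be a symmetric rule returning at most $d_0\le d$ features. Proposition 2 and a change of measure give

$$P(j\in D)\le e^t\frac{d_0}{p-s}+P(\ell>t).$$

If $mI_0\le(1-\xi+o(1))\log(p/d_0)$, take $t=(1-\xi/2)\log(p/d_0)$. Both terms then tend to zero, the second by Chebyshev's inequality.

Passing to subsequences, one of two cases holds. If $n_1I_0\le(1-\xi)\log(p/d)$, apply this bound to $\widehat S$. If $nI_0\le(1-\xi)\log(p/s)$, apply it to $\widehat{\mathcal A}$, replaced by the empty set when $|\widehat{\mathcal A}|>Ks$, and use Lemma 2.

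*Part (a).* Let $d'$ be the largest integer with

$$\log(d'/s)\le\min\{\log(d/s),\ n_2I_0/(1+\xi)\}.$$

Since $n_2I_0\to\infty$, we have $d'/s\to\infty$. The hypothesis on $n$ gives $\log(p/d')\le n_1I_0/(1+\xi)+o(1)$. We may therefore use just

$$m_1=\lceil(1+\xi/2)\log(p/d')/I_0\rceil\le n_1,\qquad m_2=\lceil(1+3\xi/4)\log(d'/s)/I_0\rceil\le n_2$$

rows in the two steps, with model size $d'$.

Put $\varepsilon=d'/\{p\log(p/d')\}$. Let $\widehat R_i=\delta_i-\widehat\Lambda(Y_i)$, where $\widehat\Lambda$ is the Nelson–Aalen estimator from the screening rows. Let $F_j$ be the event

$$\Big|\sum_{i\le m_1}\widehat R_iX_{ij}\Big|>\|\widehat R\|\sqrt{2\log(2/\varepsilon)}.$$

Retain the passing features if there are at most $d'$ of them, and none otherwise. By Hoeffding's inequality this screen has level $\varepsilon$, and $o_P(d')$ nulls pass.

The empirical subdistribution functions of $(Y,\delta)$ converge uniformly in probability to those at $b=0$. The at-risk probability is bounded below on $[0,\tau]$. Hence $\sup_{t\le\tau}|\widehat\Lambda(t)-\Lambda_0(t)|\to0$ in probability.

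For active $j$, condition on the values of $O_j$. The statistic $\sum_i\widehat R_iX_{ij}/\|\widehat R\|$ has variance at most one and mean

$$\sum_i\widehat R_i\mu_i\big/\|\widehat R\|=(1+o_P(1))\sqrt{2m_1I_0}.$$

Since $\log(2/\varepsilon)\sim\log(p/d')$, this mean exceeds the threshold by a diverging amount. Thus $P(j\in\widehat S)\to1$.

Finally, $B=2$, $m_2=O(m_1)$ and

$$\frac{m_2}{m_1}\log\frac1\varepsilon\sim\frac{1+3\xi/4}{1+\xi/2}\log\frac{d'}s.$$

For a small fixed $\gamma$, condition (5) eventually holds for every fixed $\beta$, with $k=\lceil\beta s\rceil$. By Theorem 3, the power tends to one.

The same margin in (6) gives $V_j\ge2d'/(\alpha\beta k)$. If $s\to\infty$, then eventually $k\ge2/\alpha$, and Proposition 1 gives the claim for the knockoff filter. ∎

## References

[1] Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

[2] R. F. Barber and E. J. Candès. A knockoff filter for high-dimensional selective inference. *The Annals of Statistics*, 47:2504–2537, 2019.

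[3] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80:551–577, 2018.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50:2050–2057, 2004.

[5] D. R. Cox. A note on data-splitting for the evaluation of significance levels. *Biometrika*, 62:441–444, 1975.

[6] J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70:849–911, 2008.

[7] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 70, 2024.

[8] P. Grünwald, A. Henzi, and T. Lardy. Anytime-valid tests of conditional independence under model-X. *Journal of the American Statistical Association*, 119, 2024.

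[9] Y. Guo, B. Lin, and J. S. Liu. PRADAS: Prior-assisted data splitting for false discovery rate control. arXiv:2604.19517, 2026.

[10] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.

[11] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

[12] N. W. Koning and S. van Meer. Anytime validity is free: inducing sequential tests. arXiv:2501.03982, 2025.

[13] W. Liu, Y. Ke, J. Liu, and R. Li. Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117:428–443, 2022.

[14] N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society, Series B*, 72:417–473, 2010.

[15] N. Nisan and D. Zuckerman. Randomness is linear in space. *Journal of Computer and System Sciences*, 52:43–52, 1996.

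[16] A. D. Skol, L. J. Scott, G. R. Abecasis, and M. Boehnke. Joint analysis is more efficient than replication-based analysis for two-stage genome-wide association studies. *Nature Genetics*, 38:209–213, 2006.

[17] W. Tansey, V. Veitch, H. Zhang, R. Rabadan, and D. M. Blei. The holdout randomization test for feature selection in black box models. *Journal of Computational and Graphical Statistics*, 31:151–162, 2022.

[18] A. F. Urmi, C. Ke, and D. Bandyopadhyay. α-KIDS: A novel feature evaluation in the ultrahigh-dimensional right-censored setting, with application to head and neck cancer. Preprint, 2024.

[19] V. Vovk and R. Wang. E-values: calibration, combination and applications. *The Annals of Statistics*, 49:1736–1754, 2021.

[20] R. Wang and A. Ramdas. False discovery rate control with e-values. *Journal of the Royal Statistical Society, Series B*, 84:822–852, 2022.

[21] L. Wasserman and K. Roeder. High-dimensional variable selection. *The Annals of Statistics*, 37:2178–2201, 2009.

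[22] Q. Yin and D. S. Small. Optimal sample splitting for observational studies. arXiv:2601.22782, 2026.
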